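# ON THE ACCURACY OF THE BOOTSTRAP FOR THE MULTIVARIATE MEDIAN AND QUANTILES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the ordinary bootstrap estimates the distribution of the studentized $L_1$ median in $R^d$, uniformly over convex sets. If the observations have a density that is bounded near the median, the error is at most of order $n^{-1/2}$, $n^{-5/6}$, $n^{-1}(\log n)^{1/2}$ and $n^{-1}$ in probability for $d=2$, $3$, $4$ and $d\ge5$ respectively. (For $d=2$, the inverse distances in the dispersion estimate are capped at $n^{1/2}$.) If the density is also bounded away from zero near the median, these rates are sharp for the bootstrap and minimax among all methods. For such densities, therefore, the bootstrap is second order correct if and only if $d\ge3$. The same results hold for geometric quantiles. Further, for every non-atomic distribution that is not concentrated on a hyperplane, the upper bounds hold at almost every quantile, with the loss of an arbitrarily small power of $n$ when $d\ge4$. This last result needs no density, no moments and no Cramér condition.

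*Key words and phrases:* Bootstrap, Edgeworth expansion, geometric quantile, $L_1$ median, minimax rate, second order correctness, singular distribution.

## 1. Introduction

Resampling works poorly for the univariate median. The bootstrap approximates its distribution with an error of order about $n^{-1/4}$ (Singh (1981)), and the bootstrap variance estimate is equally slow (Hall and Martin (1988)). Studentizing the median involves the estimation of a density, which enters its Edgeworth expansion (see Hall and Sheather (1988) and Hall and Martin (1991)). For smooth statistics, in contrast, the studentized bootstrap is *second order correct*: its error is $o(n^{-1/2})$ in probability (see Hall (1992)).

Bose and Chaudhuri (1993) discovered that the multivariate $L_1$ median behaves much better. Assuming only a locally bounded density, they estimated its asymptotic dispersion matrix at rate $n^{-1/2}$ for $d\ge3$, and at nearly this rate for $d=2$. They proposed confidence ellipsoids based on the estimate, and argued that the difficulties of the median are essentially univariate. Their work raises two questions. Is inference based on the studentized median as accurate as inference based on a smooth statistic? And if the density does not have to be estimated, does it have to exist?

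The first order theory of the $L_1$ median and of geometric quantiles is well developed. Bahadur representations and limit theorems are given by Chaudhuri (1992, 1996), Niemiro (1992), Koltchinskii (1997) and Romon (2022), and deviation bounds by Minsker and Strawn (2023). Feng (2026) reviews the high dimensional theory. Consistency of the bootstrap follows from Arcones and Giné (1992) and Bose and Chatterjee (2003). The classical second order theory of Bhattacharya and Ghosh (1978) does not apply, since the score is discontinuous at every observation and its derivatives have few moments. We know of no earlier determination of the order of the bootstrap error for the studentized $L_1$ median, and of no second order result for its quantiles under general singular distributions.

This paper answers both questions. The accuracy enjoyed by smooth statistics is reached in stages: second order correctness begins in dimension three, and the classical rate $n^{-1}$ begins in dimension five. At each stage, the bootstrap attains the minimax rate. As for the density, we show that in dimensions $d\ge2$ the regularity needed for our upper bounds is present automatically at almost every quantile of a non-atomic distribution not concentrated on a hyperplane.

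## 2. Description of the bootstrap, main results and discussion

Fix $d\ge2$. Let $X,X_1,X_2,\dots$ be i.i.d. with law $P$ on $R^d$, and let $P_n$ be the empirical law of $X_1,\dots,X_n$. Put
$$U(x)=|x|^{-1}x,\qquad Q(x)=|x|^{-1}\{I-U(x)U(x)^T\},$$
both being zero at $x=0$. Fix a vector $u$ with $|u|<1$. A *$u$-quantile* of $P$ is a minimizer $\theta=\theta(u)$ of $E(|X-t|-|X|)-\langle u,t\rangle$ (Chaudhuri (1996)). The $L_1$ median is the case $u=0$. A $u$-quantile always exists, is unique unless $P$ is concentrated on a line, and is characterized by
$$|EU(X-\theta)+u|\le P(X=\theta).\tag{2.1}$$

Let $\hat\theta_n$ be a measurably chosen $u$-quantile of $P_n$. Under the usual conditions, the asymptotic dispersion matrix of $n^{1/2}(\hat\theta_n-\theta)$ is $A^{-1}BA^{-1}$, where $A=EQ(X-\theta)$ and $B=\operatorname{Cov}U(X-\theta)$. We use the estimates
$$\hat A_n=n^{-1}\sum_{i=1}^n\tilde Q(X_i-\hat\theta_n),\qquad \hat B_n=n^{-1}\sum_{i=1}^n(UU^T)(X_i-\hat\theta_n)-uu^T .$$
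Here $\tilde Q=Q$ if $d\ge3$, and $\tilde Q(x)=\min(1,n^{1/2}|x|)Q(x)$ if $d=2$. The cap in the plane guards against observations very close to $\hat\theta_n$, a difficulty noted by Bose and Chaudhuri (1993).

Let $\Gamma$ be any smooth $d\times d$ matrix valued function of pairs of positive definite matrices such that $\Gamma(A,B)^T\Gamma(A,B)=AB^{-1}A$. The studentized quantile is
$$T_n=n^{1/2}\,\Gamma(\hat A_n,\hat B_n)(\hat\theta_n-\theta),$$
with $T_n=0$ if $\hat A_n$ or $\hat B_n$ is not positive definite. For example, if $\Gamma$ is the inverse of the lower Cholesky factor of $A^{-1}BA^{-1}$, then the first coordinate of $T_n$ is the usual $t$-ratio for the first coordinate of $\theta$.

Write $G_n(P)$ for the law of $T_n$. Its bootstrap estimate is $G_n(P_n)$, in which $\hat\theta_n$ plays the role of $\theta$. For a signed measure $\nu$, let $\|\nu\|$ be the supremum of $|\nu(\mathcal K)|$ over convex Borel sets $\mathcal K$. We identify densities with measures, write $\varphi_\Sigma$ for the $N(0,\Sigma)$ density, and put $\varphi=\varphi_I$. Let $\mathcal N(P)$ be the set of laws $P'\ll P$ with $1/2\le dP'/dP\le3/2$ that have the same $u$-quantile as $P$. Finally, set
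$$\rho_n=\begin{cases}n^{-1/2},&d=2,\\ n^{-5/6},&d=3,\\ n^{-1}(\log n)^{1/2},&d=4,\\ n^{-1},&d\ge5.\end{cases}$$

*Condition* 2.1. $P$ has a density that is bounded on a neighbourhood of $\theta$.

**THEOREM 2.1.** *Suppose that Condition 2.1 holds.*

(a) *$\|G_n(P_n)-G_n(P)\|=O_P(\rho_n)$. This remains true, uniformly, when the sampling law $P$ is replaced by any $P'\in\mathcal N(P)$.*

(b) *If $d\ge3$, there is an odd polynomial $\pi$ of degree at most three such that $\|G_n(P)-(1+n^{-1/2}\pi)\varphi\|=O(\rho_n)$.*

(c) *$\sup_x|\Pr(|T_n|^2\le x)-\Pr(\chi_d^2\le x)|=O(\rho_n)$.*

Part (c) bounds the coverage error of the confidence ellipsoid built from $\hat\theta_n$, $\hat A_n$ and $\hat B_n$. The next theorem shows that part (a) cannot be improved.

**THEOREM 2.2.** *Suppose that Condition 2.1 holds and that the density is bounded away from zero near $\theta$. Then, for every $L>0$,*
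$$\liminf_{n\to\infty}P^n\{\|G_n(P_n)-G_n(P)\|>L\rho_n\}>0 .$$
*Further, with the infimum taken over all estimates $\hat G_n$ based on $X_1,\dots,X_n$,*
$$\liminf_{n\to\infty}\ \inf_{\hat G_n}\ \sup_{P'\in\mathcal N(P)}P'^{\,n}\{\|\hat G_n-G_n(P')\|>L\rho_n\}>0 .$$

**THEOREM 2.3.** *Let $P$ be any non-atomic law on $R^d$ that is not concentrated on a hyperplane. For Lebesgue almost every $u$ in the unit ball and every $\delta>0$, the conclusions of Theorem 2.1 hold with $\rho_n+n^{-1+\delta}$ in place of $\rho_n$. In particular, if $d\ge3$, the bootstrap is second order correct at almost every quantile of $P$.*

Note that nothing is lost in Theorem 2.3 when $d=2$ or $3$.

The rates have a simple explanation. The dispersion matrix involves the second derivative of $|x|$, which is of size $|x|^{-1}$. The $n^{-1/2}$ term in the law of $T_n$ involves the third derivative, which is of size $|x|^{-2}$. The variable $|X-\theta|^{-2}$ has tail index $d/2$. Thus its mean is estimated at rate $n^{-1/2}$ when $d\ge5$, at rate $(n^{-1}\log n)^{1/2}$ when $d=4$, and at rate $n^{-1/3}$ when $d=3$. When $d=2$, the few observations within $O(n^{-1/2})$ of $\theta$ contribute a fluctuation of order one. Multiplying these rates by $n^{-1/2}$ gives $\rho_n$.

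Theorem 2.3 has no univariate counterpart. If $d=1$ and $u$ is uniformly distributed, then $\theta(u)$ has law $P$. For a singular continuous $P$ the quantile function has derivative zero almost everywhere, so that $n^{1/2}(\hat\theta_n-\theta)\to0$ in probability for almost every $u$. For $d\ge2$, we will see that $\theta(u)$ has an *absolutely continuous* law for every $P$ in Theorem 2.3. Almost every quantile therefore avoids the null set of points at which $P$ is badly behaved.

## 3. Proofs of the theorems

All three theorems rest on an expansion that holds uniformly over a class of laws large enough to contain empirical laws. Put $\epsilon=n^{-1/2}$ and $\chi(x)=1\{|x|>\epsilon\}$. Let $\ell=\log n$ if $d=2$, and $\ell=1$ otherwise. Define
$$F=(U,\,UU^T,\,Q),\qquad R=\nabla Q,\qquad J=\nabla(UU^T).$$
Thus $R$ is the symmetric tensor of third derivatives of $|x|$. Square brackets denote contraction of a tensor with vectors. For any function $g$, write $\bar g=E\{g(X)\mid |X|>\epsilon\}$. Let
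$$Y=\chi(X)\{F(X)-\bar F\},\qquad \xi=\chi(X)\{U(X)-\bar U\},$$
$$A_\circ=\bar Q,\qquad B_\circ=E\xi\xi^T,\qquad \beta=E(Y\xi^T)B_\circ^{-1},$$
where $Y$ is regarded as a column vector whose first block is $\xi$.

For $K\ge1$ and $n^{-1/4}\le\gamma\le1$, let $\mathcal P_n(K,\gamma)$ be the class of laws with the following properties.

* **(P1)** The origin is a $u$-quantile, and $P(|X|\le r)\le Kr^d$ for all $r\ge\epsilon$.
* **(P2)** $A_\circ\ge K^{-1}I$ and $B_\circ\ge K^{-1}I$.
* **(P3)** $Y$ takes values in a linear space $\mathcal E$ such that $|Ee^{i\langle\omega,Y\rangle}|\le1-|\omega|^2/K$ whenever $\omega\in\mathcal E$ and $|\omega|\le1/K$.
* **(P4)** $|Ee^{i\langle a,U(X)\rangle}|\le1-\gamma$ for $1\le|a|\le\gamma n^{1/2}$.

For such laws, $T_n$ is defined with $\theta=0$. Let $\Gamma_\circ$ and $\Gamma_\circ'$ be the value and the derivative of $\Gamma$ at $(A_\circ,B_\circ)$. For $y=(w,y_B,y_A)\in\mathcal E$ and $s=A_\circ^{-1}w$, put
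$$q_\circ(y)=-y_As+\tfrac12\bar R[s,s]+A_\circ\Gamma_\circ^{-1}\,\Gamma_\circ'\big(y_A-\bar R[s],\ y_B-\bar J[s]\big)\,s.\tag{3.1}$$
For a polynomial $q:\mathcal E\to R^d$, an integer $m$ and $\Sigma=m\epsilon^2B_\circ$, put
$$\psi_{m,q}(w)=\varphi_\Sigma(w)-\frac{m\epsilon^3}{6}E\langle\xi,\nabla\rangle^3\varphi_\Sigma(w)-\epsilon\operatorname{div}\{q(\beta w)\varphi_\Sigma(w)\}.\tag{3.2}$$
The image of $\psi_{n,q_\circ}$ under $w\mapsto\Gamma_\circ A_\circ^{-1}w$ has the form $(1+\epsilon\pi_{n,P})\varphi$, where $\pi_{n,P}$ is an odd polynomial of degree at most three.

**PROPOSITION 3.1.** *There are $C$ and $n_0$, depending only on $K$, $d$ and $\Gamma$, such that for $n\ge n_0$ and $P\in\mathcal P_n(K,\gamma)$,*
$$\|G_n(P)-(1+\epsilon\pi_{n,P})\varphi\|\le C\{\rho_n+\ell^C(n\gamma)^{-1}\}.$$
*Also, $\hat\theta_n=O_P(\epsilon)$ uniformly over this class.*

The proof occupies Subsections 3.1–3.3. There, $n$ is large, and all constants depend only on $K$, $d$, $\Gamma$ and the orders of the moments or derivatives under discussion.

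### 3.1 *A stochastic expansion*

Summing over dyadic shells, we obtain from (P1) that
$$\mu_k:=E\max(|X|,\epsilon)^{-k}\le\begin{cases}C,&k<d,\\ C\log n,&k=d,\\ C\epsilon^{d-k},&k>d.\end{cases}\tag{3.3}$$
Hence $E|Y|$, $A_\circ$, $\bar J$ and $\beta$ are bounded, $|\bar R|+E|Y|^2\le C\ell$, and $|Y|\le C/\epsilon$. By (2.1), $\bar U=-u+O(\epsilon^d)$. Consequently $B_\circ=\overline{UU^T}-uu^T+O(\epsilon^d)$.

Let $h=h_0+h_1$, where
$$h_0(x)=\min(1,\epsilon/|x|)^3,\qquad h_1(x)=n^{1/8}\,1\{|x|\le\epsilon\log n\}\,1\{d\ge3\}.$$
Split $\{1,\dots,n\}$ into three blocks $I_1,I_2,I_3$, each of size at least $n/4$. With $Y_i$ computed from $X_i$, put $S_j=\epsilon\sum_{i\in I_j}Y_i$. Let $W_j$ be the first block of the vector $S_j$, and let
$$D_j=\rho_n+\epsilon\sum_{i\in I_j}h(X_i)+\epsilon^3\Big|\sum_{i\in I_j}\chi(X_i)\{R(X_i)-\bar R\}\Big|+\epsilon^3\Big|\sum_{i\in I_j}\chi(X_i)\{J(X_i)-\bar J\}\Big| .$$
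Write $S=\sum_jS_j=(W,V_B,V_A)$ and $D=\sum_jD_j$.

**LEMMA 3.1.** *With $p=21/20$, we have $\|D_j\|_{L^p}\le C\rho_n$. For every fixed $k$, the $L^k$ norms of $W_j$, $S_j$ and $D_j$ are at most $C$, $C\ell$ and $Cn^{-3/8}$ respectively.*

PROOF. For independent centred summands, the von Bahr–Esseen inequality gives $E|\sum Z_i|^p\le C\sum E|Z_i|^p$. So the $L^p$ norm of $\sum h_0(X_i)$ is at most $\epsilon\mu_3+C\epsilon^3(n\mu_{3p})^{1/p}$. This is $O(1)$, $O(n^{-10/21})$ and $O(\epsilon)$ for $d=2$, $d=3$ and $d\ge4$ respectively. For $d\ge3$, the $L^p$ norm of $\sum h_1(X_i)$ is at most $Cn^{1/8}(n^{1-d/2}\log^dn)^{1/p}$. All these bounds are $O(\rho_n/\epsilon)$; for $d=3$, note that $10/21-1/8>1/3$.

Next, if $|g(x)|\le C\chi(x)|x|^{-2}$, then for a sum of at most $n$ terms,
$$\Big\|n^{-1}\sum\{g(X_i)-Eg(X)\}\Big\|_{L^p}\le C\rho_n/\epsilon.\tag{3.4}$$
For $d\ne3$, this follows from the $L^2$ bound $C\epsilon\mu_4^{1/2}$. For $d=3$, split $g$ at $|x|=n^{-1/3}$. The outer part contributes a variance of at most $Cn^{-1}n^{1/3}$. The inner part contributes a $p$-th moment of at most $Cn^{1-p}n^{-(3-2p)/3}=Cn^{-p/3}$. This proves (3.4).

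Now $\chi(R-\bar R)=(\chi R-E\chi R)-\bar R(\chi-E\chi)$. The first term is covered by (3.4). The averages of the second term and of $\chi(J-\bar J)$ have $L^2$ norms $O(\epsilon\ell)$, which is $O(\rho_n/\epsilon)$. This proves the first assertion.

The other assertions follow from Rosenthal's inequality. In particular, the three sums in $D_j/\epsilon$ have bounded means, variances $O(n^{1/8})$ and summands bounded by $Cn^{1/8}$. □

**LEMMA 3.2.** *Outside an event of probability at most $C\rho_n$, we have $|\hat\theta_n|\le C\epsilon(1+|W|)$ and*
$$|A_\circ\Gamma_\circ^{-1}T_n-W-\epsilon q_\circ(S)|\le C\{(1+|W|)^4D+\epsilon^2\ell^2(1+|S|)^3\}.$$

PROOF. For $s\in R^d$, put $\sigma=1+|s|$. We claim that for all $x$,
$$\begin{aligned}
U(x-\epsilon s)&=\chi(x)\{U(x)-\epsilon Q(x)s+\tfrac12\epsilon^2R(x)[s,s]\}+O(\sigma^3h(x)),\\
(UU^T)(x-\epsilon s)&=\chi(x)\{(UU^T)(x)-\epsilon J(x)[s]\}+O(\sigma^3\{\epsilon^2+\epsilon^{-1}h(x)\}),\\
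\tilde Q(x-\epsilon s)&=\chi(x)\{Q(x)-\epsilon R(x)[s]\}+O(\sigma^3\epsilon^{-1}h(x)).
\end{aligned}\tag{3.5}$$
When $d\ge3$, the last line is asserted only if $2\sigma\le\log n$ and $|x-\epsilon s|\ge n^{-5/8}$.

For $|x|\ge2\sigma\epsilon$, the cap is inactive and these are Taylor expansions. In the second line we use $z^2\le\epsilon^2+z^3/\epsilon$ with $z=\epsilon/|x|$. For $|x|<2\sigma\epsilon$, we have $\sigma^3h_0(x)\ge1/8$, and each term is separately bounded by the stated remainder. In this range, $\epsilon|\tilde Q(x-\epsilon s)|$ is at most $C$ if $d=2$, and at most $Ch_1(x)$ if $d\ge3$. This proves (3.5).

Sum the first line over the sample. Since $1-\chi\le h$ and $\epsilon^{d-1}\le\rho_n$, we get, for all $s$,
$$\epsilon\sum_{i=1}^n\{U(X_i-\epsilon s)+u\}=W-(A_\circ+\epsilon V_A)s+\tfrac12\epsilon\bar R[s,s]+O(\sigma^3D).\tag{3.6}$$
By Lemma 3.1 and Hoeffding's inequality, the event
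$$\Omega=\{D\le n^{-1/3},\ |S|\le n^{1/10},\ |W|\le(\log n)^{3/4}\}$$
has probability at least $1-C/n$. We work on $\Omega$.

If $|s|=2K(1+|W|)$, the right side of (3.6) has a negative inner product with $s$. The left side is a negative multiple of a subgradient of the convex sample objective at $\epsilon s$. Hence every sample quantile satisfies $|\hat\theta_n|\le2K\epsilon(1+|W|)$.

From now on take $s=\hat\theta_n/\epsilon$, so that $2\sigma\le\log n$. By (2.1) for $P_n$, the left side of (3.6) has length at most $\epsilon\,\#\{i:X_i=\hat\theta_n\}\le\sigma^3D$. With $s_0=A_\circ^{-1}W$, we obtain
$$s=s_0+\epsilon A_\circ^{-1}\{-V_As+\tfrac12\bar R[s,s]\}+O(\sigma^3D).\tag{3.7}$$
In particular,
$$|s-s_0|\le C\{\epsilon\ell(1+|S|)^2+\sigma^3D\}\le Cn^{-1/4}.\tag{3.8}$$

Suppose that $d\ge3$ and that $|X_i-\hat\theta_n|<n^{-5/8}$ for some $i$. Then $|X_i|\le\epsilon\log n$ and, by (3.8), $|W-A_\circ X_i/\epsilon|\le Cn^{-1/8}$. Given $X_i$, the multivariate Berry–Esseen theorem bounds the probability of the last inequality by $C(n^{-d/8}+\epsilon)\le Cn^{-3/8}$. The total probability is therefore at most $Cn(\epsilon\log n)^dn^{-3/8}\le C\rho_n$. We discard this event too.

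Averaging the last two lines of (3.5) now gives
$$\hat A_n=A_\circ+\epsilon(V_A-\bar R[s])+O(\sigma^3D),\qquad \hat B_n=B_\circ+\epsilon(V_B-\bar J[s])+O(\sigma^3D).$$
Both perturbations are $O(n^{-1/4})$, so both matrices are positive definite. Expand $\Gamma$ to first order in $T_n=\Gamma(\hat A_n,\hat B_n)s$, and insert (3.7). Finally, use (3.8) to replace $s$ by $s_0$ in the terms carrying a factor $\epsilon$. These terms give (3.1), and the remaining terms have the stated bound. □

### 3.2 *Polynomials of smoothed sums*

Write $y\in\mathcal E$ as $y=\beta w+v$, where $w$ is the first block of $y$. Then $v$ lies in the subspace $\mathcal E_0\subset\mathcal E$ of vectors whose first block is zero. The map $y\mapsto(w,v)\in R^d\times\mathcal E_0$ is a linear bijection, bounded with bounded inverse, and we use it as a system of coordinates. The two coordinates $\xi$ and $Y-\beta\xi$ of $Y$ are uncorrelated.

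Let $\zeta=(\zeta',\zeta'')\in R^d\times\mathcal E_0$ have independent symmetric coordinates and a $C^\infty$ characteristic function that vanishes outside a ball of small radius $c_0$, chosen below. All moments of $\zeta$ are finite. Take copies $\zeta_1,\zeta_2,\zeta_3$, independent of each other and of the data, and put
$$N_j=\gamma^{-1}(\epsilon^2\zeta_j',\ \epsilon\zeta_j'').$$
Smoothing on these two different scales lets us impose Cramér's condition on $U$ alone.

**LEMMA 3.3.** *Let $n/4\le m\le n$, and let $S'=(W',V')$ be the sum of $\epsilon(Y_1+\dots+Y_m)$ and either one or all three of the $N_j$. Let $q:\mathcal E\to R^d$ be a polynomial of degree at most two that is affine in $v$, with coefficients bounded by $\Lambda\ge1$. Then the law of $W'+\epsilon q(S')$ is within $C(\Lambda\ell)^C\epsilon^2$ of $\psi_{m,q}$ in total variation.*

PROOF. *Step 1: the density of $S'$.* Let $\phi(a,a')$ be the characteristic function of $(\xi,Y-\beta\xi)$. By (P3), there is $c_1\in(0,1)$ such that $|\phi|\le\exp\{-c(|a|^2+|a'|^2)\}$ when $|a|,|a'|\le c_1$.

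Every characteristic function $\phi_0$ satisfies $1-|\phi_0(2a)|^2\le4\{1-|\phi_0(a)|^2\}$. So (P4) extends to $|a|\ge c_1$, with $1-c\gamma$ in place of $1-\gamma$. For $c_1\le|a|\le\gamma n^{1/2}$ and $|a'|\le c_0\gamma$, it follows that
$$|\phi(a,a')|\le1-c\gamma+2P(|X|\le\epsilon)+|a'|\,E|Y-\beta\xi|\le1-c\gamma/2,$$
provided that $c_0\le c_1$ is small enough.

The characteristic function of $S'$ is $\phi(\epsilon\omega)^m$ times that of the noise. The latter has bounded derivatives and vanishes unless $\epsilon\omega$ lies in one of the two regions just considered. Every derivative of positive order of $\omega\mapsto\phi(\epsilon\omega)$ is $O(\ell(1+|\omega|)/n)$, because $EY=0$, $E|Y|^2\le C\ell$ and $\epsilon|Y|\le C$. Since $n\gamma\ge n^{3/4}$, every Schwartz seminorm of the characteristic function of $S'$ is $O(\ell^C)$. By Fourier inversion, $S'$ has a density $f$ with
$$|\partial^\alpha f(y)|\le C\ell^C(1+|y|)^{-k}\quad\text{for all fixed }\alpha\text{ and }k.\tag{3.9}$$

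*Step 2: change of variables.* We follow the method of Bhattacharya and Ghosh (1978). Let $\Phi(w,v)=(w+\epsilon q(w,v),v)$ and $r=c/(\epsilon\Lambda)$, with $c$ small. We may assume that $r\ge4$, since otherwise the lemma is trivial. On $|y|\le r$,
$$|\nabla\Phi-I|\le C\epsilon\Lambda(1+|y|)\le\tfrac14,\qquad |\Phi(y)-y|\le C\epsilon\Lambda(1+|y|)^2\le\tfrac18(1+|y|).$$
So $\Phi$ is injective on this ball, and its image contains the ball of radius $r/2$. Also, $\Phi$ maps the ball of radius $r/4$ into the ball of radius $r/2$. For $|y|\le r/2$, Taylor's formula and (3.9) give
$$f(\Phi^{-1}y)\det\nabla\Phi^{-1}(y)=f(y)-\epsilon\operatorname{div}_w(qf)(y)+O\big((\Lambda\ell)^C\epsilon^2(1+|y|)^{-k}\big).$$
By (3.9), the integrals of $f$ and of $\epsilon|\operatorname{div}_w(qf)|$ over $|y|>r/4$ are $O((\Lambda\ell)^C\epsilon^2)$. Thus, up to the permitted error, $W'+\epsilon q(S')$ has density
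$$\int f\,dv-\epsilon\operatorname{div}\int qf\,dv.\tag{3.10}$$

*Step 3: the two integrals.* The vector $\xi$ is bounded and uniformly nondegenerate. The standard expansion of characteristic functions (Bhattacharya and Ranga Rao (1976), Theorem 9.10) shows that
$$\phi(\epsilon a,0)^m-e^{-a^T\Sigma a/2}\{1+\tfrac16m\epsilon^3E(i\langle a,\xi\rangle)^3\}$$
and each of its derivatives are $O(\epsilon^2e^{-c|a|^2})$ for $|a|\le cn^{1/2}$. The noise factor differs from one by $O(\epsilon^4\gamma^{-2}(1+|a|)^2)$, and the same bound holds for its derivatives. Larger frequencies are controlled by Step 1. Hence $\int f\,dv=\psi_{m,0}+O(\epsilon^2)$ in every Schwartz seminorm.

Since $Y-\beta\xi$ is centred and uncorrelated with $\xi$, the Fourier transform of $\int vf\,dv$ is the noise factor times
$$m\epsilon\,E\big[(Y-\beta\xi)\{e^{i\epsilon\langle a,\xi\rangle}-1-i\epsilon\langle a,\xi\rangle\}\big]\,\phi(\epsilon a,0)^{m-1}.$$
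This is $O(\epsilon)$ in every Schwartz seminorm, because $E|Y|\le C$. As $q$ is affine in $v$, substitution in (3.10) gives (3.2). □

### 3.3 *Proof of Proposition 3.1*

The remainder in Lemma 3.2 has heavy tails, and we cannot afford to discard the event on which it exceeds $\rho_n$. We use instead a randomized concentration bound, in the spirit of Chen and Shao (2007).

Put $S'=S+N_1+N_2+N_3$ and $T'=W'+\epsilon q_\circ(S')$. The polynomial $q_\circ$ is quadratic, is affine in $v$, and has coefficients of order $\ell$. By Lemma 3.3, the law of $T'$ is within $C\ell^C\epsilon^2$ of $\psi_{n,q_\circ}$. By Lemma 3.2, outside an event of probability $C\rho_n$,
$$|A_\circ\Gamma_\circ^{-1}T_n-T'|\le\max_{1\le j,k\le3}\Delta_{jk},$$
where
$$\Delta_{jk}=C\{(1+|W_j|)^4D_k+\epsilon^2\ell^2\gamma^{-1}(1+|S_j|+|\zeta_j|)^3\}.$$
Hölder's inequality and Lemma 3.1 give $E\Delta_{jk}\le C\{\rho_n+\ell^C(n\gamma)^{-1}\}$. For a convex set $\mathcal K$,
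$$|\Pr(A_\circ\Gamma_\circ^{-1}T_n\in\mathcal K)-\Pr(T'\in\mathcal K)|\le C\rho_n+\sum_{j,k}\Pr\{\operatorname{dist}(T',\partial\mathcal K)\le\Delta_{jk}\}.$$

Fix $j$ and $k$, and choose a block $l\notin\{j,k\}$. Condition on the observations and noise vectors of the other two blocks. This fixes $\Delta_{jk}$ and $y=S'-S_l-N_l$. Apply Lemma 3.3 to block $l$, with $q=q_\circ(y+\cdot)$ and $\Lambda=C\ell(1+|y|)^2$. The conditional law of $T'$ is then within $C(\Lambda\ell)^C\epsilon^2$ of a translate of $\psi_{m,q}$, where $m$ is the size of $I_l$.

If $\epsilon\Lambda\le1$, then $|\psi_{m,q}(w)|\le Ce^{-c|w|^2}$. A fixed nondegenerate Gaussian law gives mass at most $C\delta$ to the $\delta$-neighbourhood of the boundary of any convex set (Bhattacharya and Ranga Rao (1976), Corollary 3.2). So the conditional probability that $\operatorname{dist}(T',\partial\mathcal K)\le\Delta_{jk}$ is at most
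$$C\Delta_{jk}+C\ell^C(1+|y|)^C\epsilon^2 .$$
This bound is trivially true if $\epsilon\Lambda>1$. Take expectations, using Lemma 3.1. Since invertible linear maps preserve convexity, the first assertion follows. The second is contained in Lemma 3.2. □

### 3.4 *Regular points and the proof of Theorem 2.1*

Now fix $P$. For $t\in R^d$, let $\mathcal E(t)$ be the linear span of the differences $F(x-t)-F(x'-t)$ with $x,x'\in\operatorname{supp}P\setminus\{t\}$. For $0\le b\le1/4$, call the point $t$ *$b$-regular* if

* **(R1)** $\sup_{r>0}r^{-d}P(|X-t|\le r)<\infty$;
* **(R2)** $\inf_{|a|\ge1}|a|^b\{1-|Ee^{i\langle a,U(X-t)\rangle}|\}>0$;
* **(R3)** $\dim\mathcal E(t)=\max_{t'}\dim\mathcal E(t')$.

**PROPOSITION 3.2.** *If $\theta$ is $b$-regular, then the conclusions of Theorem 2.1 hold with $\rho_n+n^{-1+b/2}$ in place of $\rho_n$.*

PROOF. Take $\theta=0$, and let the sampling law be $P'\in\mathcal N(P)$. All bounds below are uniform in $P'$.

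*Step 1: the true law.* We claim that $P'\in\mathcal P_n(K,cn^{-b/2})$ for some $K$ and $c$, and all large $n$. Since $P/2\le P'\le3P/2$, properties (P1) and (P4) follow from (R1) and (R2). By (R2), $U(X)$ is not concentrated on a hyperplane. So $A$ and $B$ are positive definite, which gives (P2).

For (P3), let $k=\dim\mathcal E(0)$. Choose $k+1$ nonzero support points whose images under $F$ are affinely independent, and surround them by small balls $O_0,\dots,O_k$. For $t$ near zero and support points $x_j\in O_j$, the vectors
$$z_j=F(x_j-t)-F(x_0-t),\qquad 1\le j\le k,$$
are bounded, and their Gram determinant is bounded away from zero. By (R3), they span $\mathcal E(t)$. Hence $\sum_j\langle\omega,z_j\rangle^2\ge c|\omega|^2$ for $\omega\in\mathcal E(t)$.

Now use the identity $1-|Ee^{i\langle\omega,Y\rangle}|^2=E\{1-\cos\langle\omega,Y_1-Y_2\rangle\}$. It shows that (P3) holds, with $\mathcal E=\mathcal E(t)$, for the translate by $-t$ of any law on $\operatorname{supp}P$ that gives each $O_j$ a mass bounded away from zero. The case $t=0$ proves the claim. In particular, $\hat\theta_n=O_P(\epsilon)$.

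*Step 2: the empirical law.* Let $\hat P$ be the empirical law of the $X_i-\hat\theta_n$, so that $G_n(\hat P)=G_n(P_n)$. We claim that $\hat P\in\mathcal P_n(K,c'n^{-b/2})$ with probability as close to one as we wish, if $K$ is large, $c'$ is small and $n$ is large.

By the inequality of Daniels (1945), with probability at least $1-1/\lambda$ we have $P_n(|X|\le r)\le\lambda P'(|X|\le r)$ for all $r$. Together with $\hat\theta_n=O_P(\epsilon)$, this gives (P1). Step 1 with $t=\hat\theta_n$ gives (P3).

Hoeffding's inequality on a grid of mesh $1/n$ shows that the empirical characteristic function of the $U(X_i)$ has error $O_P(\epsilon\log n)$, uniformly over $|a|\le n^{1/2}$. Also,
$$n^{-1}\sum|U(X_i-\hat\theta_n)-U(X_i)|\le2|\hat\theta_n|\,n^{-1}\sum|X_i|^{-1}=O_P(\epsilon).$$
For $1\le|a|\le\gamma n^{1/2}$, the modulus in (P4) under $\hat P$ is therefore at most
$$1-cn^{-b/2}+O_P(\epsilon\log n)+\gamma\, O_P(1).$$
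This gives (P4) with $\gamma=c'n^{-b/2}$. Property (P2) follows from (3.11) below.

*Step 3: the coefficients.* For $k=0,1,2$, let $M_k$ be the vector of expectations of the functions $g(x)=\chi(x)|x|^{-k}U(x)^\alpha$, where $U^\alpha$ runs over the monomials of degree at most three. For fixed $\lambda$ and $|t|\le\lambda\epsilon$,
$$|g(x-t)-g(x)|\le C_\lambda\,\epsilon\max(|x|,\epsilon)^{-k-1}.$$
Indeed, the mean value theorem applies if $|x|>(2\lambda+2)\epsilon$, and otherwise both terms are $O(\epsilon^{-k})$. So centring at $\hat\theta_n$ changes the sample mean of $g$ by $O_P(\epsilon\mu_{k+1})$. With (3.3), (3.4) and Chebyshev's inequality, this gives
$$M_k(\hat P)-M_k(P')=\begin{cases}O_P(\epsilon\ell),&k=0,1,\\ O_P(\rho_n/\epsilon),&k=2.\end{cases}\tag{3.11}$$

By (3.1) and (3.2), the polynomial $\pi_{n,P'}$ is affine in $M_2$, with coefficients that are fixed smooth functions of $(M_0,M_1)$. As $|M_2|\le C\ell$, the coefficients of $\pi_{n,\hat P}-\pi_{n,P'}$ are $O_P(\rho_n/\epsilon+\epsilon\ell^2)=O_P(\rho_n/\epsilon)$. Proposition 3.1, applied to $\hat P$ and to $P'$, proves (a).

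If $d\ge3$, then by (R1) the removal of $\chi$ changes each $M_k(P)$ by $O(\epsilon)$. This proves (b). Finally, $\pi_{n,P}\varphi$ is odd and integrates to zero over balls centred at the origin. This proves (c). □

To prove Theorem 2.1, it remains to check that $\theta$ is $0$-regular under Condition 2.1. Property (R1) is clear.

The law of $U(X-\theta)$ is absolutely continuous on the sphere. Its characteristic function therefore tends to zero at infinity, and has modulus less than one away from the origin. This gives (R2) with $b=0$.

Finally, $F$ is real analytic on the connected set $R^d\setminus\{0\}$. A linear function of $F$ that is constant on a set of positive Lebesgue measure is thus constant everywhere. So $\mathcal E(t)$ does not depend on $t$, and (R3) holds. □

### 3.5 *Proof of Theorem 2.2*

Take $\theta=0$. We first find how $\pi_{n,P}$ depends on $\bar R$. The terms of (3.1) that contain $\bar R$ are
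$$q_R=\tfrac12\bar R[s,s]-A_\circ\Gamma_\circ^{-1}\Gamma_\circ'(\bar R[s],0)s .$$
By (3.2), they contribute $w^TB_\circ^{-1}q_R$ to the cubic part of $\pi_{n,P}(\Gamma_\circ s)$, where $w=A_\circ s$. Differentiating $\Gamma^T\Gamma=AB^{-1}A$ gives
$$s^T\Gamma_\circ^T\Gamma_\circ'(H,0)s=s^TA_\circ B_\circ^{-1}Hs$$
for symmetric $H$. Also $w^TB_\circ^{-1}A_\circ\Gamma_\circ^{-1}=s^T\Gamma_\circ^T$. So, whatever $\Gamma$ is, the contribution equals
$$-\tfrac12\bar R[B_\circ^{-1}A_\circ s,\,s,\,s].\tag{3.12}$$

The eigenvalues of $B^{-1}A$ are positive. Let $e$ be a unit eigenvector with eigenvalue $\kappa$, and put
$$R_e(x)=R(x)[e,e,e]=-3|x|^{-2}\langle e,U(x)\rangle\{1-\langle e,U(x)\rangle^2\}.$$
For a fixed $\lambda\ge2$, define
$$g_0(x)=\begin{cases}\frac14\operatorname{sign}\{R_e(x)\}\,1\{\epsilon<|x|\le\lambda n^{-1/d}\},&d=2,3,\\[2pt] \lambda\epsilon^3\rho_n^{-1}R_e(x)\,1\{|x|>n^{-1/8}\},&d\ge4.\end{cases}$$
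The density is bounded above and below near zero. Integration in polar coordinates therefore gives, for large $n$,
$$E(g_0R_e)\ge c(\log\lambda)\rho_n/\epsilon,\qquad E(|g_0||X|^{-2})\le C_\lambda\rho_n/\epsilon,$$
$$nEg_0^2\le C_\lambda,\qquad E\{|g_0|(1+|X|^{-1})\}\le C_\lambda\epsilon .$$
Here and below, constants without a subscript do not depend on $\lambda$.

Let $f_1,\dots,f_k$ be a basis of the space spanned by the functions $|x|^{-j}U(x)^\alpha$ with $j=0,1$ and $|\alpha|\le3$. Fix an annulus about zero on which the density is positive. By homogeneity, $R_e,f_1,\dots,f_k$ are linearly independent there. So there are bounded functions $\eta_1,\dots,\eta_k$, supported on the annulus, such that $E(\eta_if_j)=1\{i=j\}$ and $E(\eta_iR_e)=0$. Put
$$g=g_0-\sum_jE(g_0f_j)\,\eta_j,\qquad dP'=(1+g)\,dP .$$
For large $n$, we have $|g|\le1/2$ and $nEg^2\le C_\lambda$, and $g$ vanishes on $|x|\le\epsilon$. Also $E(gf_j)=0$ for every $j$. Hence $P'\in\mathcal N(P)$, and $P'$ has the same $M_0$ and $M_1$ as $P$.

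Thus the only ingredient of $\pi_{n,P}$ that changes is $\bar R$. Its change has norm at most $C_\lambda\rho_n/\epsilon$, and its $[e,e,e]$ component changes by $E(g_0R_e)/E\chi$. Since $B_\circ^{-1}A_\circ e\to\kappa e$, it follows from (3.12) that some coefficient of $\pi_{n,P'}-\pi_{n,P}$ has size at least $c(\log\lambda)\rho_n/\epsilon$.

The map $\pi\mapsto\|\pi\varphi\|$ is a norm on the polynomials of degree at most three. By Step 1 in the proof of Proposition 3.2, Proposition 3.1 applies uniformly over $\mathcal N(P)$ with error $C\rho_n$. Therefore
$$\|G_n(P')-G_n(P)\|\ge(c\log\lambda-C)\rho_n .$$
Given $L$, choose $\lambda$ so that the right side exceeds $2L\rho_n$.

For any estimate $\hat G_n$, let $\mathcal A=\{\|\hat G_n-G_n(P')\|\le L\rho_n\}$. On $\mathcal A$ we have $\|\hat G_n-G_n(P)\|>L\rho_n$. By the Cauchy–Schwarz inequality,
$$P'^{\,n}(\mathcal A)^2\le(1+Eg^2)^nP^n(\mathcal A)\le e^{C_\lambda}P^n(\mathcal A).$$
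So either $P'^{\,n}(\mathcal A)<1/2$ or $P^n(\mathcal A)\ge e^{-C_\lambda}/4$. This is Le Cam's two point argument, and it proves the minimax bound.

For the bootstrap, it is enough to consider large $L$. The uniformity in Theorem 2.1(a) then excludes the first alternative. The second alternative is the required bound at the fixed law $P$. □

### 3.6 *Proof of Theorem 2.3*

Let $P$ be as in the theorem, and write $\operatorname{vol}$ for Lebesgue measure. The theorem follows from Proposition 3.2 and the next two propositions.

**PROPOSITION 3.3.** *If $\mathcal Z\subset R^d$ is a Lebesgue null set, so is $\{u:\theta(u)\in\mathcal Z\}$.*

PROOF. Replace $|X-t|$ in the definition of the quantile by $g_\delta(t-X)$, where $g_\delta(x)=(|x|^2+\delta^2)^{1/2}$. The objective changes by at most $\delta$. The original objective is coercive and has a unique minimizer, so the new minimizer $\theta_\delta(u)$ tends to $\theta(u)$ as $\delta\to0$. It solves $E\nabla g_\delta(t-X)=u$. For an open set $O$, Fatou's lemma and a change of variables give
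$$\operatorname{vol}\{u:\theta(u)\in O\}\le\liminf_{\delta\to0}\int_O\det E\nabla^2g_\delta(t-X)\,dt .$$

Let $\operatorname{md}(H_1,\dots,H_d)$ be the mixed discriminant, that is, the symmetric multilinear form with $\operatorname{md}(H,\dots,H)=\det H$. On positive semidefinite matrices it is nonnegative, and hence monotone in each argument (see Bapat (1989)). Put $H_i=\nabla^2g_\delta(t-X_i)$. By independence, the integrand above equals $E\operatorname{md}(H_1,\dots,H_d)$. We bound the mixed discriminant in two ways.

First, it is at most $\det\sum_iH_i$. This is the Jacobian of the injective map $t\mapsto\sum_{i\le d}\nabla g_\delta(t-X_i)$, whose values lie in a ball of radius $d$. So its integral over $R^d$ is at most $C$.

Second, it is at most $\prod_i|t-X_i|^{-1}$, because $H_i\le|t-X_i|^{-1}I$. If $|X_1-X_2|\ge\eta$, one of the factors is at most $2/\eta$. The product is then at most $(2/\eta)\sum_i|t-X_i|^{1-d}$, and its integral over $O$ is at most $C\eta^{-1}\operatorname{vol}(O)^{1/d}$.

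Together, the two bounds give
$$\operatorname{vol}\{u:\theta(u)\in O\}\le C\{\Pr(|X_1-X_2|<\eta)+\eta^{-1}\operatorname{vol}(O)^{1/d}\}.$$
Take open sets $O\supset\mathcal Z$ with $\operatorname{vol}(O)\to0$, and then let $\eta\to0$. As $P$ has no atoms, the right side tends to zero. □

**PROPOSITION 3.4.** *Lebesgue almost every $t\in R^d$ is $b$-regular for every $b\in(0,1/4]$.*

Property (R2) is a weak Cramér condition in the sense of Angst and Poly (2017), who related such conditions to Diophantine approximation. We need two facts from that subject. The first is from Aka *et al.* (2018) (Corollary 1.6 and Theorem 1.10 there). The second is the transference principle of Khintchine and Dyson (see Dyson (1947)).

*Fact* 3.1. Let $k\ge2$ be an integer, and let $\mathsf M(t)$ be a $d\times kd$ matrix that is real analytic on a connected open subset of $R^d$. Suppose that for every subspace $\mathcal W\subset R^{kd}$ there is a $t$ with $\dim\mathsf M(t)\mathcal W\ge k^{-1}\dim\mathcal W$. Then, for almost every $t$ and every $\delta>0$, we have $|\mathsf M(t)z|>|z|^{-(k-1)-\delta}$ for all but finitely many $z\in\mathbb Z^{kd}$.

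*Fact* 3.2. Call a real $k_1\times k_2$ matrix $Z$ *extremal* if, for every $\delta>0$, $\operatorname{dist}(Zz,\mathbb Z^{k_1})>|z|^{-k_2/k_1-\delta}$ for all but finitely many $z\in\mathbb Z^{k_2}$. Then $Z$ is extremal if and only if $Z^T$ is extremal.

PROOF OF PROPOSITION 3.4. Property (R1) holds almost everywhere by the Hardy–Littlewood maximal inequality for finite measures.

For (R3), choose $t_0$ at which $\dim\mathcal E(t_0)$ is maximal, and a basis of $\mathcal E(t_0)$ consisting of differences $F(x_j-t_0)-F(x_0-t_0)$. The Gram determinant of these differences is an analytic function of the centre $t$ on the complement of a finite set. That complement is connected, and the determinant is nonzero at $t_0$. So it is nonzero almost everywhere.

It remains to prove (R2). Choose balls $O_1,\dots,O_d$ of positive probability such that any $d$ points, one from each ball, are affinely independent. Fix $k\ge2$, and divide $\{1,\dots,kd\}$ into $d$ groups of size $k$. For $j$ in group $i$, draw $x_j$ and $x_j'$ from $P(\,\cdot\mid O_i)$, all draws being independent. The $2kd$ points are almost surely distinct. Let $\mathsf M(t)$ have the columns
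$$v_j(t)=U(x_j-t)-U(x_j'-t).$$

We check the hypothesis of Fact 3.1. Let $\mathcal W\ne\{0\}$ and $r=\lceil k^{-1}\dim\mathcal W\rceil\le d$. There is a set of $\dim\mathcal W$ coordinates onto which $\mathcal W$ projects bijectively. It contains a set $I$ of $r$ indices from different groups. Choose $w_1,\dots,w_r\in\mathcal W$ whose restrictions to $I$ are the standard basis vectors.

Expand $\mathsf M(t)w_1\wedge\dots\wedge\mathsf M(t)w_r$. It is a sum, over sets $\mathcal S$ of $r$ of the drawn points, of $\prod_{x\in\mathcal S}|x-t|^{-1}$ times a polynomial in $t$. For $\mathcal S=\{x_j:j\in I\}$, the polynomial is $\bigwedge_{j\in I}(x_j-t)$. By affine independence, it does not vanish identically.

Since $d\ge2$, the polynomials $|x-t|^2$ for distinct $x$ are irreducible over the reals and pairwise non-proportional. So no nonempty product of distinct ones is a square. By the standard theory of multiquadratic extensions, the functions $\prod_{x\in\mathcal S}|x-t|^{-1}$ are linearly independent over the rational functions of $t$. The exterior product is therefore not identically zero, and the hypothesis holds.

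The same argument shows that $d$ columns of $\mathsf M(t)$, one from each group, form a matrix $\mathsf M_1(t)$ that is invertible for almost every $t$. After reordering the columns, write $\mathsf M=\mathsf M_1(I_d\mid Z)$. By Fact 3.1, $Z$ is extremal for almost every $t$. By Fact 3.2, so is $Z^T$.

Fix such a $t$. We have $\mathsf M^Ta=(y,Z^Ty)$, where $y=\mathsf M_1^Ta$. If this vector is at distance $\eta$ from its nearest integer point $(z,z')$, then $|Z^Tz-z'|\le C\eta$. For large $|a|$, the norm $|z|$ is comparable to $|a|$. So for every $\delta>0$ and all large $|a|$,
$$\operatorname{dist}(\mathsf M^Ta,\mathbb Z^{kd})\ge c|a|^{-1/(k-1)-\delta}.$$
Applying this to $a/(2\pi)$, we obtain
$$\liminf_{|a|\to\infty}|a|^{3/(k-1)}\sum_j\{1-\cos\langle a,v_j(t)\rangle\}\ge1.\tag{3.13}$$

By Fubini's theorem, for almost every $t$, (3.13) holds for almost every choice of the points. Put $\phi_t(a)=Ee^{i\langle a,U(X-t)\rangle}$. The expectation of the sum in (3.13) is at most
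$$kd\,\{\min_iP(O_i)\}^{-2}\{1-|\phi_t(a)|^2\}.$$
Fatou's lemma, applied along any sequence with $|a|\to\infty$, gives
$$\liminf_{|a|\to\infty}|a|^{3/(k-1)}\{1-|\phi_t(a)|\}>0 .$$
This also rules out $|\phi_t(a)|=1$ for any $a\ne0$, since the same equality would hold at all integer multiples of $a$. By continuity, (R2) holds with $b=3/(k-1)$. As $k$ is arbitrary, the proof is complete. □

## 4. Some concluding remarks

(a) Theorem 2.2 applies to the normal distribution. So the failure of second order correctness in the plane, and the rate $n^{-5/6}$ in three dimensions, are not caused by roughness of the density. The minimax bound, on the other hand, uses rough perturbations. A smoothed bootstrap may do better over a class of smooth densities, and we have not studied this.

(b) For $d=2$, all our results concern the capped estimate $\hat A_n$. For $d\ge3$, they concern the unmodified estimate computed from the whole sample, with no tuning constant and no sample splitting. The three blocks and the added noise in Section 3 are only devices of the proof.

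(c) Sharpness has been established for the estimation of the law of $T_n$ over all convex sets. We do not claim that the remainders in parts (b) and (c) of Theorem 2.1 are the best possible. Nor have we studied the coverage error of regions that use bootstrap critical values.

(d) Theorem 2.3 gives no information about one prescribed quantile. For instance, a spherically symmetric law with $E|X|^{-1}=\infty$ has no finite matrix $A$ at its median. For a prescribed quantile of a law without a density, Proposition 3.2 supplies sufficient conditions. We do not know whether the factor $n^\delta$ in Theorem 2.3 is necessary when $d\ge4$.
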